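# Preserving the Matchings of Edmonds' Algorithm Takes Θ(V²) Bits per Weight in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

Edmonds' algorithm reaches a maximum weight matching through a sequence of matchings, each the heaviest of its size. Gabow showed that its arithmetic is exact when the edge weights are even integers. We determine how long integers must be if they are to replace given real weights without changing this sequence. For graphs with V vertices, the worst case is $\Theta(V^2)$ bits per weight. The lower bound holds on bipartite graphs, for every method of choosing the new weights. It also holds for non-negative floating-point weights with unlimited exponents. The upper bound holds on all graphs. More generally, once k exceeds an absolute constant, preserving the optimum matchings of k consecutive sizes takes integers of $\Theta(kV)$ bits in the worst case.

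## 1. Introduction

Edmonds' weighted matching algorithm [5] solves many problems in one run. After $\ell$ augmentations it holds a heaviest matching with $\ell$ edges (see also [11,12]). For instance, a dispatcher who must put two drivers in each truck gets the best crews for every possible number of trucks.

Gabow [7] implemented the algorithm with $O(V^3)$ operations. He later reduced this to $O(V(E+V\log V))$, where E is the number of edges [8]. These bounds allow real weights. Section 8 of [7] deals with roundoff by proving that even integer weights keep every computed number an integer. To apply that theorem to real weights, one must first replace them by integers. We ask how long the integers must be if the matchings are to stay the same.

A standard determinant argument shows that $O(E\log V)$ bits suffice. Frank and Tardos [6] construct suitable integers of $O(E^3)$ bits in polynomial time. Both methods preserve the comparison of any two matchings. For comparisons of arbitrary subset sums, the determinant bound is essentially tight [1,10].

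Our requirement is much weaker, since at most V/2 optimum matchings must survive. A single one can be preserved with the weights 0 and 1. So one might hope for short integers. These would also suit scaling algorithms [4], whose time grows with the number of bits.

The closest earlier lower bound that we know concerns shortest paths. Bernstein, Bodwin and Wein [2] show that preserving all shortest paths can force a ratio of $2^{\Omega(V)}$ between edge weights, hence $\Omega(V)$ bits. For acyclic digraphs they show that real weights with ratio O(V) suffice. We know of no earlier lower bound for the sequence of optimum matchings.

We show that in the worst case each search of the algorithm accounts for $\Theta(V)$ bits.

- Let V be even, and let k lie between an absolute constant and V/2. There is a bipartite graph with at most kV edges whose last k matchings require integers of $\Omega(kV)$ bits. If the matching of size two is also preserved, the bound applies to non-negative floating-point weights (Theorem 1).
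- On any graph, $O(kV)$ bits preserve the optimum matchings of any k sizes (Theorem 2). Also, $O(V^2)$ bits can preserve every grow, blossom, expand and augment step of a run (Theorem 3).
- As a by-product, integer lengths that preserve all shortest paths of a digraph take $\Theta(V^2)$ bits in the worst case, even for acyclic digraphs (Theorem 4).

These are bounds on word length for exact preservation. They are not bounds on running time, and they do not apply when nearly optimum matchings are acceptable.

Several ingredients are familiar. Repeating a geometric construction to force large numbers is the method used for order types in [9]. Pendant vertices commonly serve as switches in reductions to dynamic matching; see, e.g., [3]. Convex (Monge) costs are the usual way to make an assignment respect an order. The main new step is Lemma 2. It makes $\Theta(V)$ prescribed comparisons in one matching, and then replaces all of them by switching only O(1) vertices.

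Section 2 fixes notation. Section 3 builds a long chain of comparisons, and Section 4 folds it into few vertices. Sections 5 and 6 prove the lower and upper bounds. Section 7 treats shortest paths.

## 2. Preliminaries

This section defines the problem and recalls the duality facts that we use.

Graphs have no loops or parallel edges. H[S] is the subgraph of H induced by a vertex set S. An *$\ell$-matching* is a matching with $\ell$ edges. It is *optimum* if no $\ell$-matching is heavier. Adding a constant to all edge weights does not change the optimum $\ell$-matchings.

**Definition 1:** Weights w' are *faithful to w at size $\ell$* if every $\ell$-matching that is optimum for w' is optimum for w.

**Definition 2:** A *p-bit integer* is an integer in $[0,2^p)$. A *p-bit floating-point number* is a p-bit integer times $2^e$, where e is any integer.

Given vertex weights s, the *slack* of an edge (x,y) is $s(x)+s(y)-w(x,y)$. The edge is *tight* if its slack is zero. Suppose no slack is negative and the tight edges contain a perfect matching. Then the heaviest perfect matchings are exactly those made of tight edges.

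For general graphs we need the following form of Edmonds' theorem.

**Duality.** Suppose G has an $\ell$-matching. Then there are a number $\lambda$, vertex weights $s(v)\ge0$, and weights $s(b)>0$ on a laminar family of odd vertex sets b with $|b|\ge3$, such that every edge satisfies
$$c(x,y):=\lambda+s(x)+s(y)+\sum_{b\ni x,y}s(b)\ \ge\ w(x,y),$$
and some $\ell$-matching has these three properties:

1. Each of its edges has $c(x,y)=w(x,y)$.
2. It covers every vertex with $s(v)>0$.
3. It has $(|b|-1)/2$ edges inside each set b of the family.

To obtain these numbers, add a large constant to w and stop the algorithm of [7, Section 6] at its $\ell$-th augmentation. The vertices that were unmatched in that search share the smallest vertex weight. Subtract this value from all vertex weights, and let $\lambda$ absorb both shifts.

Whenever such numbers exist, every $\ell$-matching weighs at most
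$$\ell\lambda+\sum_v s(v)+\sum_b s(b)(|b|-1)/2.$$
Hence properties 1–3 characterize the optimum $\ell$-matchings.

## 3. A Chain of Tests

This section gives a system of comparisons that forces a number to double many times.

We call the two sides of a bipartite graph *rows* and *columns*. A *test* $[\alpha,\beta;P,Q]$ is a 4-cycle on rows $\alpha,\beta$ and columns P,Q. Its *preferred pair* is $\{(\alpha,P),(\beta,Q)\}$. Its *value* is
$$w(\alpha,P)+w(\beta,Q)-w(\alpha,Q)-w(\beta,P).$$
If the unique optimum matching of some size contains the preferred pair, then the value is positive. Otherwise, exchanging the two pairs would give another matching at least as heavy.

**Definition 3:** The *chain* of length N has rows $\rho_0,\dots,\rho_{N+1}$. Stage j, for $0\le j<N$, has four columns $P_j,Q_j,B_j,C_j$. A final stage N has only $P_N,Q_N$.

Fix $j<N$. Write $\alpha,\beta,\gamma$ for $\rho_j,\rho_{j+1},\rho_{j+2}$, and P',Q' for $P_{j+1},Q_{j+1}$. Omit the subscript j. Stage j has eight tests:

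$$\begin{aligned}
T_0&=[\beta,\alpha;P,Q], & T_1&=[\alpha,\gamma;P,Q], & T_2&=[\beta,\gamma;B,P], & T_3&=[\beta,\alpha;Q,B],\\
T_4&=[\beta,\alpha;C,P], & T_5&=[\alpha,\gamma;C,B], & T_6&=[\beta,\gamma;Q',C], & T_7&=[\beta,\gamma;Q,P'].
\end{aligned}$$

The edges of the chain are the edges of its tests.

Thus a column of stage j is adjacent only to rows among $\rho_j,\rho_{j+1},\rho_{j+2}$. For $0\le j\le N$, let $X_j$ be the value of $[\rho_{j+1},\rho_j;P_j,Q_j]$. For $j<N$ this is $T_0$ of stage j.

**Lemma 1:**

(i) For any weights, the values of $T_1,\dots,T_7$ in stage j add up to $X_{j+1}-2X_j$.

(ii) There are weights that make every test positive.

**Proof:** For a column U, put
$$x(U)=w(\beta,U)-w(\alpha,U),\quad y(U)=w(\alpha,U)-w(\gamma,U),\quad z(U)=w(\beta,U)-w(\gamma,U).$$
Then $z=x+y$ on P,Q,B,C. The seven values are
$$y(P)-y(Q),\quad z(B)-z(P),\quad x(Q)-x(B),\quad x(C)-x(P),$$
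$$y(C)-y(B),\quad z(Q')-z(C),\quad z(Q)-z(P').$$
In their sum, the terms in B and C cancel. The terms in P and Q give $-2x(P)+2x(Q)=-2X_j$. What remains is $z(Q')-z(P')=X_{j+1}$. This proves (i).

For (ii), list $T_0$ of stage 0, and then $T_1,\dots,T_7$ of each stage in order. Each listed test has an edge that lies in no earlier one. For $T_1,\dots,T_7$ we can take
$$(\gamma,P),\ (\gamma,B),\ (\alpha,B),\ (\alpha,C),\ (\gamma,C),\ (\gamma,Q'),\ (\gamma,P').$$
So the listed tests can be made positive one at a time. The remaining tests $T_0$ are then positive by (i). QED.

Table I gives an example. All eight tests have value 1, and $X_{j+1}=9$.

| | P | Q | B | C | P' | Q' |
|---|---|---|---|---|---|---|
| α | 0 | 0 | 0 | 0 | | |
| β | 1 | 0 | −1 | 2 | −1 | 8 |
| γ | −1 | 0 | −4 | −5 | 0 | 0 |

Table I: Weights for one stage.

## 4. Folding the Chain

This section fits a chain of length nm into O(n+m) vertices. The tests are made in 8m rounds, n at a time. Consecutive rounds must use almost the same vertices, because an augmentation covers only two new ones.

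**Lemma 2:** Let $n\ge2$, let m be a positive multiple of 6, and put $N=nm$. There is a weighted bipartite graph H with O(nm) edges, and there are sets $S_0,\dots,S_{8m-1}$ covering its vertices, with these properties.

(i) H contains the chain of length N, with some vertices identified. Distinct edges of the chain remain distinct. The test $T_0$ of stage 0 lies in $S_0$, and shares no vertex with $T_0$ of stage $N-1$.

(ii) $|S_0|=258n$, and consecutive sets $S_t$ differ in O(1) vertices.

(iii) Each $H[S_t]$ has a unique heaviest perfect matching. The preferred pair of each test lies in one of these matchings.

**Proof:** We define the graph and the sets. Then we give base weights to the edges, and vertex weights $s_t$ that identify the heaviest perfect matchings of $H[S_t]$. A small perturbation finishes the proof. Throughout, $D=128$.

*Step 1: The identifications.* Row $\rho_j$ has *lane* $\lfloor j/m\rfloor$ and *type* $j \bmod 3$. Identify rows that have the same lane and type.

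Define a permutation $\pi$ of $\{0,\dots,m-1\}$ by
$$\pi(i)=2i\ \text{ for } i<m/2,\qquad \pi(i)=2(m-i)-1\ \text{ for } i\ge m/2.$$
Cyclically consecutive arguments have values differing by at most 2. Also $\pi(m-1)=1$ and $\pi(m-2)=3$.

Write $j=rm+i$ with $0\le i<m$. Number the columns P,Q,B,C of stage j by $u=0,1,2,3$. Column u has *lane* r and *phase* $\varphi=8\pi(i)+u$. Identify it with the integer $rD+\varphi$.

Consider an edge of the chain whose column has lane r. Its row has lane $r+\varepsilon$, where $\varepsilon\in\{0,1\}$. If $\varepsilon=1$, then $i\ge m-2$, so $\varphi\le31$.

Suppose two edges become equal. If their columns have the same lane, they have the same phase, and so are the same column of the chain. That column has at most one neighbor of each type, so the edges were equal already. Otherwise the columns have lanes r and r+1, and the common row has lane r+1. The first column then becomes an integer at most $rD+31$, and the second becomes at least $(r+1)D$. This is impossible. So edges remain distinct.

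*Step 2: The rounds.* Assign test $T_u$ of stage $rm+i$ to round $t=8\pi(i)+u$. Round t has one test $A_r$ for each $r=0,\dots,n-1$.

These tests are translates of one another. The rows of $A_r$ have two distinct types, which do not depend on r. Its columns have two distinct phases, which do not depend on r. Each of these phases satisfies
$$|\varphi-t|\le23. \tag{1}$$
Each vertex of $A_r$ has lane r or r+1, in a pattern that does not depend on r. Moreover,
$$\text{lane } r+1 \text{ occurs in } A_r \text{ only if } t\le31. \tag{2}$$
By (1), the two phases differ modulo D. So the n tests of a round are vertex-disjoint. Call their vertices *active* in round t.

For each $r=0,\dots,n-1$, we declare 127 further vertices *idle* in round t.

- Vertex $v(t,0,r)$ is the row of lane r whose type is not active.
- Vertices $v(t,1,r),\dots,v(t,126,r)$ are the integers in $[rD+t,\,(r+1)D+t)$ that are congruent modulo D to neither active phase. Any such integer that is not yet a column is added as one.

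Now add new vertices $d(a,q)$, called *blockers*. In round t, the blocker of $v(t,0,r)$ is $d(0,r+Dt)$. For $a\ge1$, the blocker of $v(t,a,r)$ is $d(a,r-Dt)$. In every round, join each idle vertex to its blocker by an edge.

This completes H. It is bipartite and has O(nm) edges. Let $S_t$ consist of the active vertices, idle vertices and blockers of round t. Then $|S_t|=4n+2\cdot127n=258n$.

Apart from blockers, $S_t$ differs in O(1) vertices from the set consisting of all rows of lanes $0,\dots,n-1$ and all integers in $[t,t+nD)$. For each a, the blockers $d(a,q)$ in $S_t$ have n consecutive indices q, and this interval moves by D per round. This proves (ii).

Test $T_0$ of stage 0 is made in round 0. It uses rows of lane 0 and the columns 0 and 1. Test $T_0$ of stage $N-1$ uses rows of positive lane and columns at least D. This completes (i).

*Step 3: Edges of the chain.* Give each edge of the chain the base weight $-\varphi^2$, where $\varphi$ is the phase of its column in the chain.

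In round t, the *nominal weight* of a row of lane r is $t^2+2tDr$. The nominal weight of the integer column h is $-2th$. Under nominal weights, an edge of the chain has slack
$$(\varphi-t)^2+2tD\varepsilon\ \ge\ 0. \tag{3}$$
Define $s_t$ as follows.

- Both rows of $A_r$ get $t^2+2tDr$.
- A column of $A_r$ with phase $\varphi$ gets $-t^2-2tDr-\varphi^2$.
- An idle vertex gets its nominal weight plus 63D.

The four edges of each $A_r$ are tight. We show that every other edge of the chain in $H[S_t]$ has positive slack.

A row of $A_r$ with lane $r+\varepsilon'$ exceeds its nominal weight by $-2tD\varepsilon'$. A column of $A_r$ with lane $r+\varepsilon''$ exceeds it by $2tD\varepsilon''-(\varphi-t)^2$. By (1) and (2),
$$s_t \text{ is within } 62D \text{ of the nominal weight on every active vertex.} \tag{4}$$
By (3) and (4), an edge of the chain with an idle end has slack at least D.

Next take an edge of the chain with two active ends. Let its row belong to $A_r$, with lane $r+\varepsilon'$. Let its column belong to $A_{r'}$, where it has lane $r'+\varepsilon''$ and phase $\varphi$.

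The edge comes from some column of the chain that was identified with this one. For some integer $\kappa$, that column has phase $\varphi+\kappa D$ and lane $r'+\varepsilon''-\kappa$. Therefore
$$r+\varepsilon'=r'+\varepsilon''-\kappa+\varepsilon,\qquad \varepsilon\in\{0,1\}.$$
If $\kappa=0$, the two columns of the chain are the same. Its only neighbors of active type are the two rows of $A_{r'}$, so the edge belongs to $A_{r'}$. If $\kappa\ne0$, the slack is
$$2tD(r-r')+(\varphi+\kappa D)^2-\varphi^2=\kappa D\bigl(\kappa D+2(\varphi-t)\bigr)+2tD(\varepsilon+\varepsilon''-\varepsilon').$$
The first term is at least $D(D-46)=82D$, by (1). The second is at least $-62D$, by (2). So the slack is positive.

*Step 4: Edges at blockers.* Fix a blocker d. The rounds with $d\in S_t$ form an interval I. Let $v_t$ be the vertex that d blocks in round $t\in I$.

The nominal weight of $v_t$ in a round $t'$ has the form $\theta(t')+\sigma_t t'$. If d blocks rows, then $\theta(t')=t'^2$, and $\sigma_t$ is 2D times the lane of $v_t$. If d blocks columns, then $\theta=0$ and $\sigma_t=-2v_t$.

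In the first case the lane falls by D per round. In the second case the column rises by more than $D^2-D$ per round. In both cases,
$$\sigma_t-\sigma_{t+1}\ge254D. \tag{5}$$
In particular the vertices $v_t$ are distinct.

Choose a function g on I with
$$g(t+1)-g(t)=-(\sigma_t+\sigma_{t+1})/2.$$
Put $s_t(d)=g(t)-\theta(t)$. Give the edge $(d,v_t)$ the base weight $s_t(d)+s_t(v_t)$, so that it is tight in round t.

Fix t, and let $f(t')=g(t')+\sigma_t t'$. Then
$$f(t'+1)-f(t')=\sigma_t-(\sigma_{t'}+\sigma_{t'+1})/2.$$
By (5), this is at least 127D when $t'\ge t$, and at most $-127D$ when $t'<t$. Hence $f(t')\ge f(t)+127D$ for all $t'\ne t$ in I.

Suppose both d and $v_t$ lie in $S_{t'}$, where $t'\ne t$. In round t, the weight of $v_t$ is 63D above nominal. In round $t'$ it is at most 62D below nominal. So the slack of $(d,v_t)$ in round $t'$ is at least
$$f(t')-f(t)-62D-63D\ \ge\ 2D.$$

*Step 5: The matchings.* No edge of $H[S_t]$ has negative slack. The tight edges are exactly the n tests of round t and the edges joining the idle vertices of round t to their blockers. These pieces are disjoint and cover $S_t$.

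So under the base weights, the heaviest perfect matchings consist of those blocker edges together with either pair from each test. Now add a sufficiently small positive multiple of the weights of Lemma 1(ii) to the edges of the chain. In each round the heaviest perfect matching becomes unique, and it takes every preferred pair. This proves (iii). QED.

## 5. The Lower Bound

This section turns the rounds of Lemma 2 into optimum matchings of a single graph.

**Theorem 1:** There are constants $k_0$ and $c_0>0$ for which the following holds. Let V be even and $k_0\le k\le V/2$. There is a bipartite graph G with V vertices, at most kV edges, and positive weights w, whose maximum weight matching is perfect. It has a unique optimum $\ell$-matching $M_\ell$ for each $\ell\le V/2$. Furthermore:

(a) If p-bit integer weights are faithful to w at the k largest sizes, then $p\ge c_0kV$.

(b) If p-bit floating-point weights are faithful to w at the k largest sizes and at size 2, then $p\ge c_0kV$.

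**Proof:** Choose an absolute constant $K\ge516$ such that, in Lemma 2, H has at most Knm edges and the differences between consecutive sets total at most Km vertices. Put
$$k_0=6K,\qquad n=\lfloor V/K\rfloor,\qquad m=6\lfloor k/(6K)\rfloor.$$
Then $N=nm\ge kV/(4K^2)$ and $N\ge72$. Take H and the sets $S_t$ from Lemma 2, and put $S_{-1}=\emptyset$.

For a vertex v of H, let $t_1<\dots<t_z$ be the rounds t in which v lies in exactly one of $S_{t-1},S_t$. Attach a path $v=v_1,v_2,\dots,v_z$ whose other vertices are new and whose edges have weight zero. Say that $v_i$ is *born* in round $t_i$.

The graph now has at most $258n+Km\le V$ vertices. The count is even, because every $|S_t|$ is even. Add isolated edges of weight zero, born in round 0, until there are V vertices. This is G. It is bipartite and has at most $Knm+V\le kV$ edges.

Let $U_t$ be the set of vertices born by round t. A perfect matching of $G[U_t]$ is forced on each attached path, starting from the far end. It leaves v to be matched in H exactly when an odd number of vertices of v's path have been born, that is, when $v\in S_t$. So perfect matchings of $G[U_t]$ correspond to those of $H[S_t]$, with the same weights.

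Let Z be the vertex set of $T_0$ of stage 0. The sets
$$Z\subseteq U_0\subseteq\dots\subseteq U_{8m-1}$$
are nested, and the last contains every vertex. Give each vertex a bonus of L for each set of this list that contains it, where L is large. Add to each edge weight the bonuses of its two ends.

Let U be a set of the list. A matching with $|U|/2$ edges collects the largest possible bonus exactly when it covers U. So for large L, the unique optimum matching of that size is the heaviest perfect matching of G[U]. Also, all weights are positive, and every maximum weight matching is perfect. A small perturbation keeps these facts and makes the optimum unique at all other sizes. This defines w.

At most $Km\le k$ vertices are born after round 0. So every size $|U_t|/2$ is among the k largest.

Let w' be faithful at these sizes. Each of the corresponding matchings $M_\ell$ is then the unique optimum for w'. By Lemma 2(iii), every test is positive under w'. Evaluate the numbers $X_j$ under w'. Lemma 1(i) gives
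$$X_{N-1}\ \ge\ 2^{N-1}X_0\ >\ 0. \tag{6}$$

For (a), we have $X_0\ge1$ and $X_{N-1}<2^{p+1}$. So $p>N-2$.

For (b), let e be the heaviest edge, under w', of $T_0$ of stage $N-1$. Put $\mu=w'(e)$. Weights are non-negative, so $X_{N-1}\le2\mu$. By (6),
$$0<X_0\le2^{2-N}\mu\le\mu/2. \tag{7}$$
Let f be any edge of the 4-cycle on Z, and let $\bar f$ be the opposite edge. The matching $M_2$ is the preferred pair of this cycle. By Lemma 2(i), $\{e,\bar f\}$ is also a 2-matching. Hence
$$\mu+w'(\bar f)\ \le\ w'(M_2)\ \le\ w'(f)+w'(\bar f)+X_0.$$
So $w'(f)\ge\mu/2$.

A p-bit floating-point number that is at least $\mu/2$ is an integer multiple of a power of two greater than $2^{-p-1}\mu$. This applies to all four edges on Z. Thus $X_0$ is a positive integer multiple of the smallest of the four powers, and $X_0>2^{-p-1}\mu$. With (7) this gives $p>N-3$.

In both cases $p\ge N/2\ge kV/(8K^2)$. QED.

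Taking $k=V/2$ gives $\Omega(V^2)$ bits for a complete run. For smaller k, the bound is at least a constant times the number of edges.

The proof needs only one strict inequality, namely $X_0>0$. So both bounds still hold if $M_2$ remains the unique optimum and each of the last k matchings merely remains one of the optima. Favorable tie-breaking in the last k searches therefore cannot shorten the weights.

## 6. The Upper Bound

This section shows that Theorem 1 is tight up to a constant factor, on all graphs. The tool is the classical determinant bound. We apply it to the dual variables, where each relevant comparison has only a bounded number of terms.

**Lemma 3:** Let $\xi$ be a vector of R real numbers, and let h be a positive integer. There is an integer vector $\xi'$, with entries at most $(h+1)^R$ in absolute value, such that $a\cdot\xi'$ and $a\cdot\xi$ have the same sign for every integer vector a with $\|a\|_1\le h$.

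**Proof:** For each such a, impose $a\cdot x=0$ if $a\cdot\xi=0$, and impose $a\cdot x\ge1$ if $a\cdot\xi>0$. A large multiple of $\xi$ satisfies these constraints. Each coordinate is constrained by itself, so the polyhedron contains no line and has a vertex.

This vertex solves a nonsingular system $Ax=b$ of R constraints, with $b\in\{0,1\}^R$. Take $\xi'=|\det A|\,x$. By Cramer's rule, each entry is, up to sign, a determinant whose rows have 1-norm at most h+1. QED.

**Theorem 2:** Let G be any graph with real weights, and let J be a set of k sizes for which G has matchings. There are positive even integer weights of O(kV) bits that have exactly the same optimum $\ell$-matchings for every $\ell\in J$.

**Proof:** For each $\ell\in J$, take the numbers given by Duality. Write $c_\ell(e)$ for the resulting upper bound on $w(e)$. For a set b of the laminar family, let $z(b)$ be the total weight of the sets containing b, including b itself.

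The family has at most V/2 members. So the numbers $\lambda$, $s(v)$ and $z(b)$, over all $\ell\in J$, form a vector with at most 2kV entries.

Each $s(b)$ is an entry or a difference of two entries. Each $c_\ell(x,y)$ is a sum of at most four entries: $\lambda$, $s(x)$, $s(y)$, and $z(b)$ for the smallest b containing both ends, if there is one.

Apply Lemma 3 with $h=8$, and mark the new quantities with primes. The signs of all $s(v)$, all $s(b)$, and all differences $c_\ell(e)-c_{\ell'}(e)$ are preserved. Define
$$w'(e)=\begin{cases}\min_{\ell\in J}c'_\ell(e) & \text{if } w(e)=c_\ell(e)\text{ for some }\ell\in J,\\[2pt] \min_{\ell\in J}c'_\ell(e)-1 & \text{otherwise.}\end{cases}$$
Then $c'_\ell(e)\ge w'(e)$, with equality exactly when $c_\ell(e)=w(e)$.

So properties 1–3 of Section 2 select the same nonempty set of $\ell$-matchings as before. These are the optimum $\ell$-matchings for w'.

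Finally, $|w'(e)|\le4\cdot9^{2kV}+1$. Add a constant to make the weights positive, and double them. QED.

The next theorem preserves the whole run. Its proof uses the idea behind the array S of [7, Section 7]: during a search, many weights move together and can be described by offsets.

**Theorem 3:** Consider a run of the algorithm of [7, Section 6] on any graph with real weights. There are even integer weights, of absolute value $2^{O(V^2)}$, on which the algorithm can make the same sequence of steps. At each step the same edges of the working graph are tight, and the same vertex and blossom weights are zero.

**Proof:** Count the start of each search and the final halt as steps. There are $O(V^2)$ steps [7, Section 9]. Let $\tau_i$ be the sum of the adjustments $\delta$ made before step i. The *quantities* of the run are the edge weights, the $\tau_i$, and all weights $s(v)$ and $s(b)$ at every step.

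The legality of a given sequence of steps is determined by three kinds of conditions.

- Initially, $2s(v)$ equals the largest edge weight.
- Between steps i and i+1, each weight changes by the prescribed multiple $0,\pm1$ or $\pm2$ of $\tau_{i+1}-\tau_i\ge0$.
- At each step, the numbers $s(v)$, $s(b)$ and $s(x)+s(y)-w(x,y)$ have the required signs. These signs also express that $\delta$ was as large as possible.

Each condition reduces to signs of integer combinations of quantities with bounded 1-norm. So it suffices to write every quantity as such a combination of $O(V^2)$ *basic* numbers. We can then apply Lemma 3 to the basic numbers, double the result, and define new quantities by the same combinations.

The basic numbers are the edge weights, the $\tau_i$, and the following O(V) numbers for each search:

(i) every $s(v)$ and $s(b)$ at the start of the search;

(ii) $s(v)$ at the moment v first becomes outer;

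(iii) for each blossom or vertex b exposed by an expand step, the amount $u(b)$ that its vertices have gained since the search began.

The amount in (iii) is the same for all vertices of b, since until then they lay in a common non-outer blossom. Put $u(b)=0$ if b is in the working graph when the search starts.

An outer vertex stays outer for the rest of the search. So its weight is its number (ii) minus a difference of two $\tau$'s.

A vertex in a non-outer blossom b of the working graph has its number (i) plus $u(b)$. If b is inner, a difference of two $\tau$'s is added.

A blossom weight changes during at most one interval of a search. So it equals its starting value, or zero, plus or minus twice a difference of two $\tau$'s. QED.

By [7, Section 8], the algorithm computes only integers on the weights of Theorems 2 and 3.

## 7. Shortest Paths

This section applies the same construction to the setting of [2], with integer lengths required.

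**Theorem 4:** In any digraph with V vertices, positive real arc lengths can be replaced by positive integers of $O(V^2)$ bits without changing the set of shortest paths between any two vertices. There are acyclic digraphs with three layers for which $\Omega(V^2)$ bits are necessary.

**Proof:** For the upper bound, apply Lemma 3 with $h=3$ to the arc lengths and all finite distances. This preserves the sign of every number $\mathrm{dist}(x,y)+\mathrm{length}(y,z)-\mathrm{dist}(x,z)$. A path from x is shortest exactly when all its arcs give zero. So the shortest paths are unchanged.

For the lower bound, take H from Lemma 2 with $n=m$. It has O(n) vertices. Call the side containing the rows the left side.

The heaviest perfect matching of $H[S_t]$ is unique. By strict complementary slackness for bipartite matching, there are vertex weights $s^*_t$ under which its edges are tight and all other edges of $H[S_t]$ have positive slack.

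Form a digraph whose layers are the rounds, the left vertices, and the right vertices. For each left vertex $u\in S_t$, add an arc from t to u of length $s^*_t(u)$. Direct each edge (u,v) of H from left to right, with length $-w(u,v)$. Add a constant to make all lengths positive. For a right vertex $v\in S_t$, the unique shortest path from t to v passes through the mate of v in round t.

Take integer lengths with the same shortest paths, and a test $[\alpha,\beta;P,Q]$ of round t. The path $(t,\alpha,P)$ is shorter than $(t,\beta,P)$. The path $(t,\beta,Q)$ is shorter than $(t,\alpha,Q)$. Adding these inequalities shows that the test is positive when edge weights are the negated lengths.

So (6) holds with $N=n^2$ and $X_0\ge1$. Some length therefore has $\Omega(n^2)$ bits. QED.

## 8. Conclusion

Integer weights keep Edmonds' algorithm exact. Replacing real weights by integers, without changing the matchings it finds, costs $\Theta(V^2)$ bits in the worst case. Blossoms do not increase the order of this bound, and floating-point weights do not reduce it.

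Two questions remain open. For a complete run on a sparse graph, the bounds are $\Omega(E)$ from Theorem 1 (when E/V exceeds a constant) and $O(E\log V)$ from Lemma 3 with $h=V$. We do not know whether the logarithm is needed. Also, our constant $k_0$ is large, and we do not know the least number of consecutive sizes that can force exponential weights.
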